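\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}

\newcommand{\VV}{\mathcal{V}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{assumption}{\bf Assumption}[section]
\newtheorem{remark}{\bf Remark}[section]

\begin{document}

\title{A Short Proof of the Convex Reformulation\\ in Bi-level Lottery Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A social planner can fund a public good through a lottery by choosing a reward and perturbing the odds. The main theorem of Kim and Zhu states that, when the social optimum is attainable, the resulting bi-level design problem has the same feasible set and optimal value as an explicit convex program. We give a short, self-contained proof for two or more players under their assumptions on the benefit functions. One identity compares each player's share of the reward with its Lindahl price, and both inclusions follow because shares and prices each sum to one. The original statement takes the existence of an equilibrium for granted. We prove the theorem for Nash equilibria whenever the feasible designs of the convex program have one. We prove it with no existence hypothesis when deviations must keep the lottery running and the total investment above the total perturbation. For unrestricted deviations, we determine which feasible designs have an equilibrium, and show by example that the hypothesis cannot be dropped.
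\end{abstract}

\section{Introduction}

When all the agents of a system benefit from a common resource, each would rather have the others pay for it. One remedy is to sell tickets for a fixed prize and spend the net proceeds on the resource. Designing such a lottery is a bi-level problem: a planner announces the rules, and the agents answer with an equilibrium.

The theory begins with Morgan~\cite{Morgan}, who showed that a fair lottery raises more than voluntary contributions do, and approaches the efficient level as the prize grows. Franke and Leininger showed that biasing the lottery can yield the efficient level itself~\cite{FL14}, and that the bias implicitly implements Lindahl pricing~\cite{FL18}. Kim and Zhu~\cite{KZ}, extending~\cite{KZ15}, perturb the investments additively and let the planner impose convex constraints. Their main result, \cite[Theorem~5.1]{KZ}, reduces the planner's problem to a convex program.

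The only earlier proof that we know is the one in~\cite{KZ}. It rests on an existence and uniqueness statement (P1), a sign condition (P2), a bound (P3) on the public good, and an estimate taken from the analysis of the price of anarchy. The last three come from summing first-order conditions, sometimes over all players and sometimes over the active ones. The two inclusions between the feasible sets are then proved separately, with a special case for a single active player.

\textbf{Contributions.}
We replace this chain by one identity, \eqref{eq:key} below, applied to one player at a time. It yields both inclusions and the formula for the equilibrium together. No result of~\cite{KZ} is used. The model, the convex program, the first-order condition and the equilibrium formula are due to Kim and Zhu. Working with shares that sum to one is a standard device in contest theory; see Cornes and Hartley~\cite{CH}. The link between lotteries and Lindahl prices is taken from~\cite{FL18}.

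One point in the original statement needs repair. It refers to the Nash equilibrium of every design, whose existence is deduced in (P1) from concavity of the payoffs. The payoffs, however, have a jump and a pole, and an equilibrium need not exist. Read literally, with all deviations allowed and no existence hypothesis, the theorem is false. We therefore prove it, for at least two players and an attainable social optimum, in two forms. The first confines deviations to the region where the first-order analysis of~\cite{KZ} takes place, and needs no further hypothesis. The second allows all deviations, and assumes that the feasible designs of the convex program have a Nash equilibrium. This is necessary for the feasible sets to coincide, and is weaker than (P1). One argument proves both forms. All our references to~\cite{KZ} concern the arXiv text; we have not examined the journal version.

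\textbf{Paper organization.}
Sections~\ref{sec:prelim} and~\ref{sec:design} set up the model. Section~\ref{sec:low} contains the key argument, and Section~\ref{sec:high} deduces the theorem and settles when the existence hypothesis holds. Section~\ref{sec:case} gives the counterexample to the literal statement.

\section{Preliminaries}\label{sec:prelim}

\subsection{Benefit model}
The players form the set $\VV=\{1,\dots,N\}$, with $N\ge2$. Player $i$ derives the benefit $h_i(G)$ from an amount $G\ge0$ of the public good. For $x\in\mathbb{R}^N$ we write $\bar x=\sum_{i\in\VV}x_i$.

\begin{assumption}\label{as:h}
Each $h_i:[0,\infty)\to[0,\infty)$ is differentiable, strictly increasing and strictly concave, with $h_i(0)=0$ and $h_i'(G)\to0$ as $G\to\infty$. Moreover, $\sum_{i\in\VV}h_i'(0)>1$.
\end{assumption}

This is \cite[Assumption~2.1]{KZ} without the second derivative, which we do not need.

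\subsection{Social optimum}
The welfare $W(G)=\sum_{i\in\VV}h_i(G)-G$ is strictly concave, with $W(0)=0$, $W'(0)>0$ and $W'(G)\to-1$. It therefore has a unique maximizer $G^*>0$, and $W(G^*)>0$. The \emph{Lindahl prices} $\lambda_i=h_i'(G^*)$ are positive, and $W'(G^*)=0$. Since $N\ge2$,
\begin{equation}\label{eq:lambda}
\sum_{i\in\VV}\lambda_i=1,\qquad 0<\lambda_i<1 .
\end{equation}

\section{Optimal bi-level lottery design}\label{sec:design}

\subsection{Perturbed payoff model}
A \emph{design} consists of a reward $R\in\RR=(0,\infty)$ and a perturbation $c\in\CC=[0,\infty)^N$. Each player invests an amount $s_i\in[0,\infty)$. For a profile $s$, put
\begin{equation*}
G=\bar s-R,\qquad D=\bar s-\bar c,\qquad q_i=\frac{s_i-c_i}{D}.
\end{equation*}
The \emph{shares} $q_i$ may be negative, but they sum to one. The payoff of player $i$ is
\begin{equation}\label{eq:U}
U_i(s,R,c)=
\begin{cases}
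Rq_i+h_i(G)-s_i, & G\ge0,\\
0, & G<0.
\end{cases}
\end{equation}
In the second case the lottery is cancelled. Profiles with $G\ge0$ and $D=0$ have no payoff, and are excluded throughout.

\subsection{Low-level decision making}
Call a profile \emph{regular} if $G\ge0$ and $D>0$.

\begin{definition}\label{def:eq}
Fix a design. A profile $s$ is a \emph{Nash equilibrium} if no player gains by a unilateral deviation. It is a \emph{restricted equilibrium} if no player gains by a unilateral deviation to a regular profile.
\end{definition}

We do not require $s$ itself to be regular, so every Nash equilibrium is a restricted equilibrium.

\subsection{High-level decision making}
Fix either notion of equilibrium, and let $\DD$ be the set of designs that have one. For $(R,c)\in\DD$, let $s^*(R,c)$ be an equilibrium, chosen arbitrarily if there are several, and put $G(R,c)=\bar s^*(R,c)-R$. The planner's constraints are described by a map $g:[0,\infty)^N\times\RR\to\mathbb{R}^m$.

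\begin{assumption}\label{as:g}
Every component of $g$ is convex.
\end{assumption}

The planner's first concern is the aggregate payoff:
\begin{equation}\label{eq:max}
\begin{aligned}
\max_{(R,c)\in\DD}\ &\sum_{i\in\VV}U_i(s^*(R,c),R,c)\\
\text{s.t.}\ \ &g(s^*(R,c),R)\le0 .
\end{aligned}
\end{equation}
Among the maximizers, it seeks the cheapest for a given weight $\alpha\ge0$:
\begin{equation}\label{eq:bi}
\min_{(R,c)}\ R+\alpha\bar c\quad\text{s.t. $(R,c)$ solves \eqref{eq:max}}.
\end{equation}

\section{Analysis of low-level equilibrium}\label{sec:low}

The next theorem contains all that we need about the game. (E1) identifies the equilibrium, and (E2) shows that it exists.

\begin{theorem}\label{thm:low}
Let $N\ge2$, let Assumption~\ref{as:h} hold, and fix a design $(R,c)$.
\begin{description}
\item[(E1)] If $s$ is a restricted equilibrium with $G=G^*$ or $\bar c=G^*$, then $G=\bar c=G^*$ and $s=c+R\lambda$.
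\item[(E2)] If $\bar c=G^*$, then $c+R\lambda$ is a restricted equilibrium.
\end{description}
\end{theorem}

\begin{IEEEproof}
Suppose that player $i$ adds $t$ to its investment at a profile with $G\ge0$. Provided that $G+t\ge0$ and $D+t\neq0$, its payoff becomes
\begin{equation}\label{eq:phi}
\varphi_i(t)=R-\frac{RD(1-q_i)}{D+t}+h_i(G+t)-s_i-t .
\end{equation}
Differentiating (from the right if $G=0$) and using $R-D=\bar c-G$, we obtain
\begin{align}
\varphi_i'(0)&=\frac RD(1-q_i)+h_i'(G)-1\nonumber\\
&=\frac RD(\lambda_i-q_i)+e_i,\label{eq:key}
\end{align}
where
\begin{equation*}
e_i=\big(h_i'(G)-h_i'(G^*)\big)+\frac{1-\lambda_i}{D}\,(\bar c-G).
\end{equation*}

(E1) We first check that $s$ is regular. If $G<0$, then all payoffs are zero and the hypothesis forces $\bar c=G^*$. By raising the total investment to $R+G^*$, player $i$ reaches a regular profile and earns $h_i(G^*)-c_i$. These amounts sum to $W(G^*)>0$, so some player gains. Hence $G\ge0$. If $D<0$, take $i$ with $q_i<1$, which exists because $N\ge2$. Then $\varphi_i(t)\to+\infty$ as $t\downarrow-D$, along regular profiles. Hence $D>0$.

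It follows that $\varphi_i'(0)\le0$ for every $i$, with equality if $s_i>0$ and $G>0$. Moreover, \emph{every $e_i$ has the sign of $\bar c-G$}. Indeed, its second term has that sign by~\eqref{eq:lambda}. Its first term vanishes if $G=G^*$, and has that sign if $\bar c=G^*$, because $h_i'$ is strictly decreasing.

Suppose that $G>\bar c$, so that $G>0$ and all $e_i<0$. Then \eqref{eq:key} gives $q_i<\lambda_i$ when $s_i>0$, while $q_i\le0<\lambda_i$ when $s_i=0$. This is impossible, since $q$ and $\lambda$ both sum to one.

Thus $G\le\bar c$ and all $e_i\ge0$. Now \eqref{eq:key} gives $q_i\ge\lambda_i$ for all $i$, and so $q=\lambda$. Then $e_i=\varphi_i'(0)\le0$, which forces $G=\bar c$. By hypothesis the common value is $G^*$. Finally, $D=R$ and $s=c+Dq=c+R\lambda$.

(E2) At $s=c+R\lambda$ we have $G=\bar c=G^*$, $D=R$ and $q=\lambda$, so $\varphi_i'(0)=0$ by~\eqref{eq:key}. Since $q_i<1$, the function~\eqref{eq:phi} is concave on the interval where $D+t>0$ and $G+t\ge0$. It is therefore maximized there at $t=0$.
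\end{IEEEproof}

\section{Convex reformulation of high-level social optimum}\label{sec:high}

The program proposed by Kim and Zhu is
\begin{equation}\label{eq:cv}
\begin{aligned}
\min_{(R,c)\in\RR\times\CC}\ &R+\alpha G^*\\
\text{s.t.}\ \ &\bar c=G^*,\quad g(c+R\lambda,R)\le0 .
\end{aligned}
\end{equation}
It is convex under Assumption~\ref{as:g}, since $c+R\lambda$ is linear in $(R,c)$. We write $\FF$ for a feasible set and $p^*$ for an optimal value (an infimum), indexed by the number of the problem.

\begin{theorem}\label{thm:main}
Let $N\ge2$ and let Assumptions~\ref{as:h} and~\ref{as:g} hold. Suppose that $G(R,c)=G^*$ for some $(R,c)\in\FF_{\eqref{eq:max}}$. Then, for either notion of equilibrium,
\begin{equation}\label{eq:sets}
\FF_{\eqref{eq:bi}}=\FF_{\eqref{eq:cv}}\cap\DD .
\end{equation}
In particular, $\FF_{\eqref{eq:bi}}=\FF_{\eqref{eq:cv}}$ and $p^*_{\eqref{eq:bi}}=p^*_{\eqref{eq:cv}}$ in each of the following cases:
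\begin{description}
\item[(a)] $s^*$ denotes a restricted equilibrium;
\item[(b)] $s^*$ denotes a Nash equilibrium, and every design in $\FF_{\eqref{eq:cv}}$ has one.
\end{description}
\end{theorem}

\begin{IEEEproof}
The aggregate payoff is $W(G)$ if $G\ge0$, and zero otherwise. It is thus at most $W(G^*)$, with equality exactly when $G=G^*$. By hypothesis this bound is attained in~\eqref{eq:max}. So $\FF_{\eqref{eq:bi}}$ consists of the designs in $\DD$ with
\begin{equation*}
G(R,c)=G^*\quad\text{and}\quad g(s^*(R,c),R)\le0 .
\end{equation*}
By (E1), the first condition is equivalent to $\bar c=G^*$, and it implies $s^*(R,c)=c+R\lambda$. This proves~\eqref{eq:sets}. The inclusion $\FF_{\eqref{eq:cv}}\subseteq\DD$ holds by (E2) in case (a), and by assumption in case (b). The two objectives agree on the common feasible set, since $\bar c=G^*$ there.
\end{IEEEproof}

\begin{remark}
The condition $N\ge2$ is also imposed in (P2) of~\cite{KZ}, on which the original proof depends. It cannot be omitted: a single player has share $1$ whatever the perturbation, so efficiency does not force $\bar c=G^*$.
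\end{remark}

This completes the proof of the main result. By~\eqref{eq:sets}, the hypothesis in (b) is necessary for the feasible sets to coincide. The following complement shows how to check it.

\begin{proposition}\label{prop:nash}
Let $N\ge2$ and let Assumption~\ref{as:h} hold. A design with $\bar c=G^*$ has a Nash equilibrium if and only if, for every $i\in\VV$,
\begin{align}
&c_i\le h_i(G^*)\quad\text{or}\quad c_i+R\lambda_i\le G^*,\label{eq:n1}\\
&R\ge G^*\quad\text{or}\quad c_i\le R(1-\lambda_i).\label{eq:n2}
\end{align}
\end{proposition}

\begin{IEEEproof}
By Theorem~\ref{thm:low}, the only candidate is $c+R\lambda$, and only deviations to non-regular profiles can be profitable. Player $i$ earns $h_i(G^*)-c_i$ at the candidate. It can move the total investment to exactly those values that are at least $\sigma_i=R+G^*-c_i-R\lambda_i$.

A total below $R$ cancels the lottery and pays zero. Such a deviation is available and profitable exactly when $\sigma_i<R$ and $h_i(G^*)<c_i$, that is, when~\eqref{eq:n1} fails.

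The other non-regular totals form the interval $[R,G^*)$. One of them is available exactly when $R<G^*$ and $\sigma_i<G^*$, that is, when~\eqref{eq:n2} fails. In that case the player can let the total increase to $G^*$ from below. This corresponds to $t\uparrow-R$ in~\eqref{eq:phi}, with $D=R$ and $q_i=\lambda_i<1$, and the payoff tends to $+\infty$.
\end{IEEEproof}

For example, a Nash equilibrium exists whenever $\bar c=G^*\le R$ and $c_i\le h_i(G^*)$ for all $i$. The last inequalities say that the equilibrium payoffs are nonnegative.

\section{Case study}\label{sec:case}

We show that the existence hypothesis in Theorem~\ref{thm:main}(b) cannot be dropped. Take
\begin{equation*}
N=2,\qquad h_i(G)=\log(1+G),\qquad g(s,R)=\tfrac12-R,
\end{equation*}
and $\alpha=1$. All the standing assumptions of~\cite{KZ} hold, with $G^*=1$ and $\lambda=(\frac12,\frac12)$. The feasible set of~\eqref{eq:cv} is given by $R\ge\frac12$ and $c_1+c_2=1$, so $p^*_{\eqref{eq:cv}}=\frac32$.

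Now let $s^*$ denote a Nash equilibrium. The design $R=1$, $c=(\frac12,\frac12)$ satisfies~\eqref{eq:n1} and~\eqref{eq:n2}, so the social optimum is attainable. No design with $R<1$ and $\bar c=1$ has a Nash equilibrium, since~\eqref{eq:n2} would give $1=c_1+c_2\le R$. By~\eqref{eq:sets},
\begin{equation*}
p^*_{\eqref{eq:bi}}=2>\tfrac32=p^*_{\eqref{eq:cv}} .
\end{equation*}

The failure can be seen directly at $R=\frac12$, $c=(\frac12,\frac12)$. The candidate $c+R\lambda=(\frac34,\frac34)$ pays each player $\log2-\frac12$. If one player invests nothing instead, the lottery still runs and $D=-\frac14$. That player's share becomes $2$, and its payoff rises to $1+\log\frac54$.

\section{Conclusions}

For two or more players, the convex reformulation of Kim and Zhu follows from comparing reward shares with Lindahl prices. When the social optimum is attainable, the reformulation is always exact for restricted equilibria. For Nash equilibria, the feasible set of the bi-level problem is that of the convex program intersected with conditions~\eqref{eq:n1} and~\eqref{eq:n2}.

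\end{document}
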